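# The Optimal Value of Sparse Ridge Regression on Gaussian Designs and Greedy Algorithms that Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy methods for sparse ridge regression perform far better in experiments than their worst-case ratios suggest. We analyze the problem on Gaussian designs with $n$ of order $k\log(p/k)$. For every well-conditioned covariance and every ridge parameter, the optimal value asymptotically equals that of an explicit deterministic problem, in which one scalar equation accounts for all overfitting. No sparsity or minimum-signal condition is needed. We also obtain the training and prediction errors of every near-optimal solution. The formula leads to a greedy algorithm whose ridge parameter decreases along a prescribed schedule. Its approximation ratio tends to one for every fixed model of this kind. With restarts, the same holds for independent features with order $k$ weak signals, under a single-crossing condition. Greedy selection with a constant positive ridge parameter is strictly suboptimal, even on pure noise.

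*Best Subset Selection, Deterministic Equivalent, Gaussian Design, Greedy Algorithm, Ridge Regression*

## 1 Introduction

We study the sparse ridge regression problem
$$
v^*=\min_{\beta}\Big\{F(\beta):=\tfrac1n\|y-X\beta\|^2+\lambda\|\beta\|^2:\ \|\beta\|_0\le k\Big\},\tag{F0}
$$
where $y\in\mathbb R^n$, $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ and $\lambda\ge0$. The case $\lambda=0$ is best subset selection.

Xie and Deng [18] proved an approximation ratio for greedy selection on (F0). For standardized columns its leading factor is at least $1+1/\lambda$, which is $13.5$ in their large Gaussian experiments. Yet in those experiments greedy selection matched or beat an exact solver that was given an hour. This raises three questions. What is $v^*$ on such data? How well does the minimizer predict? Can a greedy method reach it?

We address these questions when $n$ is of order $k\log(p/k)$, so that selection can fit a constant fraction of the noise. Put $L=\log(p/k)$ and $h=2L/n$. For $t\ge0$, define $\phi(t)\in(0,1]$ by
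$$
\log\frac1{\phi(t)}+\lambda\Big(\frac1{\phi(t)}-1\Big)=t,\qquad\text{and let}\quad\phi_s=\phi\big((k-s)h\big).\tag{1}
$$
Let $R(\beta)$ be the mean squared error of $\beta$ on a new observation. Our main theorem states that $v^*-\bar v\to0$ in probability, where
$$
\bar v=\min_\gamma\Big\{\Psi(\gamma):=\phi_{\|\gamma\|_0}R(\gamma)+\lambda\|\gamma\|^2:\ \|\gamma\|_0\le k\Big\}.\tag{F0-D}
$$
Thus an optimal solution spends some number $s$ of its features on the signal. The other $k-s$ fit noise, and they multiply the remaining error by $\phi_s$, their own ridge cost included.

*Relevant Literature.* Problem (F0) is NP-hard [14]. Worst-case guarantees are known for greedy selection [3, 18] and for rounding convex relaxations [15, 18, 19], and a conditional hardness result appears in [11]. Exact methods and their empirical phase transitions are studied in [2], and the statistical benefit of shrinkage in [12]. The simulations of [8] found that forward stepwise and best subset selection behave alike.

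Two works are closest to ours. Gamarnik and Zadik [7] treat independent features, binary coefficients and $\lambda=0$. They estimate the optimal error up to a constant factor, and the trade-off between true features and noise fitting already appears in their first-moment bound. Venkataramanan, Sarkar and Tatikonda [17] show that a greedy encoder attains the Gaussian distortion-rate function. In our terms this is the value $\phi(t)=e^{-t}$, for $\lambda=0$, independent features, and $y$ independent of $X$. We obtain the exact limit with real coefficients, an arbitrary signal, correlated features and any $\lambda$.

*Our Approaches and Contributions.*

(i) We prove that (F0-D) is asymptotically exact (Theorem 2). The main difficulty is that correlated features can share a coefficient and thereby reduce its ridge cost. A decomposition of the support shows that, in fitting noise, this saving never pays for the features it uses.

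(ii) We give a look-ahead greedy algorithm that realizes the factor $\phi_s$ from every starting set (Theorem 1). We prove that it is asymptotically optimal in two broad settings (Theorems 3 and 4).

(iii) We show that the greedy algorithm of [18] is not asymptotically optimal on pure noise for any $\lambda>0$ (Proposition 1).

(iv) We derive the training and prediction errors of all near-optimal solutions (Theorem 5), and their false alarm rate for independent features (Corollary 1).

We borrow several ideas. Steering many small steps by a value function is familiar from spin glass optimization [13]. The decomposition combines Maurey's sampling argument with fingerprints [10] and an energy increment [6]. Theorem 3 uses the standard $\ell_1$ analysis of greedy steps [1]. Theorem 4 uses the Brownian motion argument of [5], and its condition is analogous to the power allocation condition in [9].

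Section 2 states the model and three estimates. Section 3 proves the formula, and Section 4 treats algorithms. Section 5 derives statistical consequences, Section 6 compares them with reported experiments, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle u,v\rangle_n=u^\top v/n$, and $\|u\|_n^2=\langle u,u\rangle_n$. The vector $\beta_S$ agrees with $\beta$ on $S$ and vanishes elsewhere. "Whp" means with probability tending to one. Constants in $O(\epsilon)$ and $O(\sqrt\epsilon)$ depend only on the model constants $K,\alpha,\lambda$. Terms such as $O(k)$ and $o(n)$ may depend on all fixed parameters.

## 2 The Gaussian Model and Three Basic Estimates

The following assumption is in force throughout.

**Assumption 1.** The rows of $Z=[y,X]$ are independent copies of a centered Gaussian vector $(Y,\xi)\in\mathbb R^{1+p}$. Its covariance matrix, which may depend on $n$, has unit diagonal and eigenvalues in $[1/K,K]$. The numbers $K\ge1$ and $\lambda\ge0$ are fixed, and as $n\to\infty$,
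$$k\to\infty,\qquad p/k\to\infty,\qquad kh\to\alpha\in(0,\infty).$$

Let $\Sigma=\operatorname{Cov}(\xi)$ and $R(\beta)=\mathbb E(Y-\xi^\top\beta)^2$. Then $k=o(n)$, $\log p=o(n)$, and $R(\beta)\ge(1+\|\beta\|^2)/K$. In particular $\phi_0/K\le\bar v\le1$, so additive and relative errors are equivalent. We will often use
$$
\phi'=-\frac{\phi^2}{\phi+\lambda},\qquad \#\{S\subseteq[p]:|S|\le s\}\le e^{sL+k}\quad(0\le s\le k).\tag{2}
$$
We also use the following fact [4]: with probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times d$ standard Gaussian matrix ($d\le n$) lie within $\sqrt d+t$ of $\sqrt n$.

**Lemma 1.** There are constants $0<c<C$ such that whp
$$c\|\theta\|\le\|Z\theta\|_n\le C\|\theta\|\quad\text{whenever }\|\theta\|_0\le k+1.$$
Moreover, $\max_j|\|x_j\|_n-1|=o_P(1)$.

*Proof.* There are $e^{O(n)}$ supports, so the upper bound follows from the fact just quoted. So does the last claim, because $\log p=o(n)$.

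For the lower bound, take a $(c/C)$-net of the unit sphere on each support. For fixed $c$, each net has $e^{O(k)}=e^{o(n)}$ points. A fixed unit vector satisfies $\mathbb P(\|Z\theta\|_n\le2c)\le(4eKc^2)^{n/2}$. For small $c$ a union bound covers all net points, and the upper bound extends the estimate to all unit vectors. ∎

The next lemma says that a useful spurious feature is always available, however the current fit was chosen.

**Lemma 2.** Fix $\epsilon\in(0,1)$. Whp, for every $S$ with $|S|\le k$ and every $\beta$ supported on $S$, the residual $r=y-X\beta$ satisfies
$$\max_{j\notin S}|\langle x_j,r\rangle_n|\ge(1-\epsilon)\sqrt h\,\|r\|_n.$$

*Proof.* Put $\delta=\epsilon/2$. Fix a unit vector $\theta'$ and condition on $r'=Z\theta'$. Then $G=X^\top r'/\|r'\|$ is Gaussian, and its covariance is that of $\xi$ conditioned on one linear functional.

Each conditioning on a linear functional subtracts a rank-one matrix dominated by $\Sigma$, so it lowers the trace by at most $K$. We can therefore choose $N=\lfloor\delta p/K\rfloor$ coordinates of $G$ in turn, each with conditional variance at least $1-\delta$ given the earlier ones. Whatever its conditional mean, each exceeds $(1-\delta)\sqrt{2L}$ in absolute value with conditional probability at least $p_0=e^{-(1-\delta/2)L}$, for large $L$.

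The number of exceedances thus dominates a binomial variable with mean $Np_0\asymp ke^{\delta L/2}$, and $Np_0/n\to\infty$. Outside an event of probability $e^{-Np_0/8}$, at least $2k$ indices satisfy
$$|\langle x_j,Z\theta'\rangle_n|\ge(1-\delta)\sqrt h\,\|Z\theta'\|_n.$$
Hence whp this holds for all $\theta'$ in $\zeta$-nets of the unit spheres on all supports of size at most $k+1$, for any fixed $\zeta>0$.

Now rescale so that $r=Z\theta$ with $\|\theta\|=1$, and take a net point $\theta'$ on the same support within distance $\zeta$. At least $k$ of its $2k$ indices lie outside $S$. By Lemma 1, the squares of $\langle x_j,Z(\theta-\theta')\rangle_n$ over $k$ such indices sum to at most $C^4\zeta^2$. So one of them has
$$|\langle x_j,r\rangle_n|\ge(1-\delta)\sqrt h\,(\|r\|_n-C\zeta)-C^2\zeta/\sqrt k.$$
Since $\|r\|_n\ge c$ and $kh\to\alpha$, a small $\zeta$ gives the claim. ∎

The third estimate measures how unlikely a good fit is. Let $J(w)=w-1-\log w\ge0$. For linearly independent $g,r\in\mathbb R^n$, define
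$$a=\frac{\langle g,r\rangle_n}{\|r\|_n},\qquad w=\|g\|_n^2-a^2,\qquad\kappa=\kappa(g,r)=a^2+J(w).$$

**Lemma 3.** (i) If $g$ is standard Gaussian and independent of $r$, then the law of $\kappa$ does not depend on $r$. A sum of boundedly many independent copies of $\kappa$ exceeds $t$ with probability at most $e^{-nt/2+o(n)}$, uniformly for bounded $t$.

(ii) Let $t\ge0$, $m\ge1$ and $b\in\mathbb R$. Put
$$\mu=\frac{\lambda}{m\phi(t)},\quad u=\frac{a^2}{w+\mu},\quad b^\circ=\frac{a\|r\|_n}{a^2+w+\mu},\quad \ell=(m-1)\log(1+u)+mJ\big((1+u)w\big).$$
Then
$$
\kappa=\mu u+\log(1+u)+J\big((1+u)w\big),\qquad \frac{\phi(t)}{1+u}=\phi(t+m\kappa-\ell),\tag{3}
$$
and
$$
\begin{aligned}
&\phi(t)\|r-bg\|_n^2+\frac{\lambda b^2}{m}-\phi(t+m\kappa)\|r\|_n^2\\
&\quad=\phi(t)(a^2+w+\mu)(b-b^\circ)^2+\big[\phi(t+m\kappa-\ell)-\phi(t+m\kappa)\big]\|r\|_n^2\ \ge\ 0.
\end{aligned}\tag{4}
$$

*Proof.* (i) The variables $na^2\sim\chi_d^2$ and $nw\sim\chi^2_{n-d}$ are independent, with $d=1$. By Stirling's formula, the density of $w$ is $O(\sqrt n)\,w^{-1-d/2}e^{-nJ(w)/2}$. Hence $\mathbb Ee^{\vartheta n\kappa/2}=O(\sqrt n)$ for each fixed $\vartheta\in(0,1)$, and Markov's inequality gives the claim. The same computation holds for $d=2$, which we use in Section 4.3.

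(ii) The first identity in (3) follows from $a^2=u(w+\mu)$. It gives $m\kappa-\ell=\log(1+u)+\lambda u/\phi(t)$, and (1) then gives the second identity. Finally, $\|r-bg\|_n^2=(\|r\|_n-ab)^2+wb^2$, so
$$\|r-bg\|_n^2+\mu b^2=(a^2+w+\mu)(b-b^\circ)^2+\frac{\|r\|_n^2}{1+u}.$$
Multiply by $\phi(t)$ and use $\ell\ge0$. ∎

## 3 A Deterministic Reformulation and its Exactness

### 3.1 The Upper Bound via Look-Ahead Greedy Selection

When $s$ features have been chosen, the remaining steps will multiply the current error by $\phi_s$. The current fit should therefore use the ridge parameter $\lambda/\phi_s$.

**Algorithm 1 (Look-Ahead Greedy Selection).** The input is a set $S$ with $|S|\le k$.

1. Let $\beta$ be the ridge fit on $S$ with parameter $\lambda/\phi_{|S|}$, and let $r=y-X\beta$.
2. If $|S|=k$, output $\beta$.
3. Otherwise add to $S$ an index $j\notin S$ that maximizes $|\langle x_j,r\rangle_n|$, and return to Step 1.

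The algorithm uses $O(npk+k^4)$ arithmetic operations and needs no knowledge of the covariance. Define
$$\Phi(S)=\min_{\operatorname{supp}\beta\subseteq S}\big\{\phi_{|S|}\|y-X\beta\|_n^2+\lambda\|\beta\|^2\big\}.$$
Step 1 computes the minimizer. Since $\phi_k=1$, the final value of $\Phi$ is the objective value of the output.

**Theorem 1.** Uniformly over all starting sets $S$, the output of Algorithm 1 has objective value at most $\Phi(S)+o_P(1)$.

*Proof.* Fix $\epsilon$, and assume that Lemma 2 holds and that $\max_j\|x_j\|_n^2\le1+\epsilon$. Consider a step with $|S|=s$. By (2), $\phi_{s+1}-\phi_s\le h\phi_{s+1}^2/(\phi_{s+1}+\lambda)$. Keeping $\beta$ and optimizing only the new coefficient gives
$$
\Phi(S\cup\{j\})-\Phi(S)\le\frac{\phi_{s+1}^2}{\phi_{s+1}+\lambda}\Big(h\|r\|_n^2-\frac{\langle x_j,r\rangle_n^2}{1+\epsilon}\Big).\tag{5}
$$
By Lemma 2, the right side is at most $3\epsilon h\|r\|_n^2\le3\epsilon h\|y\|_n^2$. The total increase over at most $k$ steps is whp $O(\epsilon)$. ∎

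### 3.2 Decomposing a Sparse Vector

Fix $B\ge1$ and $\epsilon\in(0,1/4)$. Let $\mathcal N$ be the set of $k$-sparse vectors in $(\epsilon/\sqrt k)\mathbb Z^p$ of norm at most $B$. A given support carries $e^{O(k)}$ such vectors, and $\mathcal N$ is closed under restriction to subsets.

We split each $\beta\in\mathcal N$ into a core, for which there are few choices, and nearly uncorrelated levels. Level $m$ can save a factor $m$ in ridge cost, but it has only a $1/m$ fraction of the usual entropy.

**Lemma 4.** There is $M_0=M_0(\epsilon,\alpha)$ such that the following holds for every $\tau\in(0,1)$ and all large $n$. Each $\beta\in\mathcal N$ can be assigned an integer $M\in[M_0]$ and a partition of its support into possibly empty sets $T,S_1,\dots,S_M$. With $\gamma=\beta_T$ and $\beta^m=\beta_{S_m}$:

(i) For each $M$, at most $e^{\epsilon^2n/M}$ different vectors $\gamma$ occur.

(ii) For each $m$ and $s$, at most $e^{sL/m+o(n)}$ different vectors $\beta^m$ with $|S_m|=s$ occur.

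(iii) Any two of $Y-\xi^\top\gamma,\ \xi^\top\beta^1,\dots,\xi^\top\beta^M$ have covariance at most $\tau$ in absolute value. Also $\operatorname{Var}(\xi^\top\beta^m)\le m\|\beta^m\|^2+\tau$.

*Proof.* Let $\epsilon_1=\epsilon^2/(2\alpha)$, and choose $M_0$ with $\epsilon_1\sum_{M\le M_0}1/M>1$. Then set
$$\rho=\frac{\tau}{B(2+K+M_0)},\quad I=\Big\lceil\frac{B^2}{\rho^2}\Big\rceil,\quad\delta=\min\Big\{\frac13,\frac{\epsilon_1}{3IM_0(M_0+1)}\Big\},\quad\eta=\frac{\delta^3\rho}{6B}.$$
Write $\Sigma=\Gamma+\Delta$, where $\Gamma$ keeps the entries of absolute value at least $\eta$. Join $i\ne j$ by an edge if $\Gamma_{ij}\ne0$. Each row of $\Gamma$ has at most $D=K^2/\eta^2$ nonzero entries, so $\|\Delta\|\le K+D$.

We separate the argument into four steps.

*Step 1: few sets feel a large field.* Call $H\subseteq[p]$ *exposed* if $|H|\le k$ and some $q\in\mathcal N$ has $|(\Delta q)_j|\ge\rho/\sqrt k$ for all $j\in H$. We claim that there are at most $e^{3\delta kL+O(k)}$ exposed sets.

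Given $H$ and $q$, form a random vector $q'$ as follows. Multiply by $\delta$ each entry of $q$ larger than $B/\sqrt{\delta k}$ in absolute value; there are at most $\delta k$ of these. Keep each other entry independently with probability $\delta$, and otherwise set it to zero. Then $\mathbb Eq'=\delta q$ and $\mathbb E\|q'\|_0\le2\delta k$.

Let $W_j=\sqrt k(\Delta q')_j$ and $\nu=\eta B/\sqrt\delta=\delta^{5/2}\rho/6$. For $j\in H$ we have $|\mathbb EW_j|\ge\delta\rho$, and $W_j-\mathbb EW_j$ is a sum of independent centered terms bounded by $\nu$. Let $\sigma_j$ be its standard deviation.

- If $\sigma_j\le\delta^{3/2}\rho/2$, Chebyshev's inequality gives $\mathbb P(|W_j|\le\nu)\le\delta$.
- Otherwise, by the Berry–Esseen theorem, $W_j$ is within Kolmogorov distance $\nu/\sigma_j$ of a normal law with the same variance. Thus $\mathbb P(|W_j|\le\nu)\le3\nu/\sigma_j\le\delta$.

So some outcome has $\|q'\|_0+|H'|\le3\delta k$, where $H'=\{j\in H:|W_j|\le\nu\}$. By (2) there are at most $e^{3\delta kL+O(k)}$ such pairs $(q',H')$. The set $H\setminus H'$ is contained in $\{j:|W_j|>\nu\}$. This last set is determined by $q'$ and has at most $k\|\Delta\|^2B^2/\nu^2=O(k)$ elements. The claim follows.

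*Step 2: the partition.* Consider the connected components of the graph induced on $S=\operatorname{supp}\beta$. Let $N_M$ count those with more than $M$ vertices. Since $\sum_{M\ge1}N_M\le k$, some $M\le M_0$ has $N_M\le\epsilon_1k/M$. Fix this $M$. For $m\le M$, let $U_m$ be the union of the components of size $m$.

Let $T_0$ be the union of the components that have more than $M$ vertices or that meet
$$H_0=\{j:|\operatorname{Cov}(\xi_j,Y)|\ge\rho/\sqrt k\}.$$
Note that $|H_0|\le K^2k/\rho^2$. Obtain $T_{i+1}$ from $T_i$ by adding every component that contains an index $j$ with $|(\Delta q)_j|\ge\rho/\sqrt k$ for some
$$q\in\{\beta_{T_i},\beta_{U_1\setminus T_i},\dots,\beta_{U_M\setminus T_i}\}.$$
The increments are disjoint, so $\|\beta_{T_{i+1}\setminus T_i}\|\le\rho$ for some $i\le I$. For this $i$, put $T=T_i$ and $S_m=U_m\setminus T_i$.

*Step 3: counting.* Given a set of seeds, at most $2^{Dk}$ sets of size at most $k$ contain the seeds and have a seed in each component. Indeed, one can explore such a set from the seeds, recording at each vertex which neighbors belong to it.

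The set $S_m$ needs $|S_m|/m$ seeds, so (2) gives (ii). The seeds of $T$ are at most $\epsilon_1k/M$ arbitrary vertices, a subset of $H_0$, and at most $I(M_0+1)$ exposed sets. The number of possible $\gamma$ is therefore at most $\exp(2\epsilon_1kL/M+O(k))$. Since $kL/n\to\alpha/2$, this gives (i).

*Step 4: covariances.* Let $q\in\{\gamma,\beta^1,\dots,\beta^M\}$. The matrix $\Gamma$ has no entries between different components, and its blocks on $S_m$ have norm at most $m$. So $(\beta^m)^\top\Gamma q=0$ unless $q=\beta^m$, in which case it is at most $m\|\beta^m\|^2$. For the same reason, $\|(\Delta q)_{S_m}\|\le(K+M_0)B$.

Splitting $S_m$ into its parts outside and inside $T_{i+1}$ gives
$$|(\beta^m)^\top\Delta q|\le\rho B+\rho(K+M_0)B.$$
Finally, $S_m\cap H_0=\emptyset$, so $|\operatorname{Cov}(\xi^\top\beta^m,Y)|\le\rho B$. The choice of $\rho$ gives (iii). ∎

### 3.3 The Matching Lower Bound

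**Theorem 2.** Under Assumption 1, $v^*=\bar v+o_P(1)$.

*Proof.* Start Algorithm 1 from the support of a minimizer of (F0-D). Theorem 1 and the law of large numbers give $v^*\le\bar v+o_P(1)$.

For the lower bound, it suffices to consider $k$-sparse $\beta$ with $F(\beta)\le2$. Lemma 1 gives $\|\beta\|\le\sqrt2/c$. Round its entries away from zero to multiples of $\epsilon/\sqrt k$. This preserves the support, and it changes $R(\beta)$ and both terms of $F(\beta)$ by $O(\epsilon)$. So assume $\beta\in\mathcal N$, with $B=1+\sqrt2/c$. Apply Lemma 4 with $\tau=\epsilon^2/(K^2M_0^3)$.

*Step 1: independent levels.* Call $m$ *active* if $\|\beta^m\|\ge\sqrt\tau$. For active $m$, subtract from $\xi^\top\beta^m$ its population projection onto the span of $Y-\xi^\top\gamma$ and the active $\xi^\top\beta^l$ with $l>m$. Let $b_m$ be the standard deviation of the remainder, and let $b_mg_m\in\mathbb R^n$ be its vector of sample values. For inactive $m$, put $b_m=0$ and $g_m=0$. Define
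$$r_{M+1}=y-X\gamma,\qquad r_m=r_{m+1}-b_mg_m.$$

The variables onto which we project have coefficient vectors with disjoint supports and norms at least $\sqrt\tau$. After these vectors are normalized, the covariance matrix of the variables has eigenvalues at least $1/K$, and each covariance with $\xi^\top\beta^m$ is at most $\sqrt\tau$ in absolute value. Each projection therefore has a coefficient vector of norm at most $K\sqrt{M_0\tau}$.

Hence $y-X\beta-r_1=Z\theta$, with $\|\theta\|\le\epsilon$ and $\|\theta\|_0\le k+1$. Lemmas 1 and 4(iii) give
$$
\begin{gathered}
\|y-X\beta\|_n^2=\|r_1\|_n^2+O(\epsilon),\qquad R(\beta)=R(\gamma)+\sum_mb_m^2+O(\epsilon),\\
\|\beta\|^2\ge\|\gamma\|^2+\sum_m\frac{b_m^2}{m}-\epsilon.
\end{gathered}\tag{6}
$$
Lemma 1 also shows that every $\|r_m\|_n$ lies between two positive constants independent of $\epsilon$.

*Step 2: one union bound for each level.* Put $\kappa_m=\kappa(g_m,r_{m+1})$ for active $m$, and $\kappa_m=0$ otherwise. For a fixed decomposition, the active $g_m$ are independent standard Gaussian vectors, independent of $r_{M+1}$. So the $\kappa_m$ are independent.

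Crucially, $\kappa_m,\dots,\kappa_M$ depend on $\beta$ only through $(\gamma,\beta^m,\dots,\beta^M)$. For given support sizes, Lemma 4 bounds the number of these tuples by
$$\exp\Big(\frac{\epsilon^2n}{M}+\frac{nh}{2}\sum_{l\ge m}\frac{|S_l|}{l}+o(n)\Big).$$
There are polynomially many choices of sizes. By Lemma 3(i), whp, for all $\beta\in\mathcal N$ and all $m\le M$,
$$\sum_{l\ge m}\kappa_l\le h\sum_{l\ge m}\frac{|S_l|}{l}+\frac{3\epsilon^2}{M}.$$
Put $t_m=\sum_{l\le m}l\kappa_l$ and $\bar t=(k-\|\gamma\|_0)h$. Summing the last display over $m$ yields
$$t_M\le\bar t+3\epsilon^2.\tag{7}$$
A chi-square bound and Lemma 4(i) also give, whp, $\|r_{M+1}\|_n^2=R(\gamma)+O(\epsilon)$ for all cores $\gamma$.

*Step 3: telescoping.* By (4),
$$D_m:=\phi(t_{m-1})\|r_m\|_n^2+\frac{\lambda b_m^2}{m}-\phi(t_m)\|r_{m+1}\|_n^2\ge0,$$
and $D_m=0$ for inactive $m$. Summing over $m$ and using (6), we obtain
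$$
F(\beta)\ge\Psi(\gamma)+\big[\phi(t_M)-\phi(\bar t)\big]R(\gamma)+\sum_mD_m-O(\epsilon).\tag{8}
$$
By (7) and $|\phi'|\le1$, the bracket is at least $-3\epsilon^2$. Hence whp $v^*\ge\bar v-O(\epsilon)$, and $\epsilon$ was arbitrary. ∎

## 4 Three Greedy Algorithms and their Asymptotic Performance

Call a $k$-sparse estimator $\hat\beta$ *asymptotically optimal* if $F(\hat\beta)/v^*\to1$ in probability. By Theorems 1 and 2, fitting the noise optimally is never a computational obstacle. What remains is to find the features that (F0-D) spends on the signal.

### 4.1 A Single Pass for Correlated Features

**Theorem 3.** Suppose that there are deterministic vectors $\gamma$ with $\|\gamma\|_0=o(k)$ and $\Psi(\gamma)=\bar v+o(1)$. Then Algorithm 1, started from the empty set, is asymptotically optimal.

*Proof.* Since $\Psi(\gamma)$ is bounded, so is $\|\gamma\|$. Hence $\|\gamma\|_1^2=o(k)$. Fix $\epsilon>0$, and suppose that the current set $S$, of size $s$, satisfies
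$$\Phi(S)>\phi_s\|y-X\gamma\|_n^2+\lambda\|\gamma\|^2+\epsilon.$$
At the current fit, the gradient of the convex function defining $\Phi(S)$ vanishes on $S$. Its other entries are $-2\phi_s\langle x_j,r\rangle_n$. Convexity gives
$$\epsilon\le2\|\gamma\|_1\max_{j\notin S}|\langle x_j,r\rangle_n|.$$
By (5), this step lowers $\Phi$ by at least $A_n/k$, for a deterministic sequence $A_n\to\infty$.

As $\Phi$ is nonnegative and initially bounded, the supposition fails at some $s=o(k)$. At that point $\Phi(S)\le\Psi(\gamma)+\epsilon+o_P(1)$. Theorems 1 and 2 finish the proof. ∎

We make two remarks.

(i) The hypothesis holds for every *fixed* model, meaning a Gaussian sequence $Y,\xi_1,\xi_2,\dots$ satisfying Assumption 1, of which the first $p$ features are observed. Indeed, $\Psi(\gamma)\ge\phi_0R(\gamma)+\lambda\|\gamma\|^2$, with asymptotic equality for each fixed finitely supported $\gamma$. In this case
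$$v^*\to\inf_\gamma\big\{\phi(\alpha)R(\gamma)+\lambda\|\gamma\|^2\big\}\quad\text{in probability}.$$

(ii) For $\lambda=0$, Algorithm 1 is orthogonal matching pursuit. Forward stepwise regression gains at least as much in any given step. So it satisfies (5), with the maximal correlation on the right side, and Theorems 1 and 3 hold for it as well.

### 4.2 Restarts for Many Weak Signals

We now allow order $k$ signals, each on the scale of the detection limit.

**Assumption 2.** $\Sigma$ is the identity, and $\beta^0=\operatorname{Cov}(\xi,Y)$ has $O(k)$ nonzero entries. Its ordered magnitudes $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$ satisfy $k\beta_{(1)}^2=O(1)$ and $k\beta^2_{(\lceil zk\rceil)}\to\pi(z)$ for almost every $z\in(0,1)$. Here $\pi$ is bounded and nonincreasing on $[0,1]$.

Let $P(z)=\int_0^z\pi$ and $\varphi(z)=\phi(\alpha(1-z))$. Note that $1-P\ge1/K$. If $\gamma$ has support $S$ of size $s$, then
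$$
\Psi(\gamma)=\phi_s-\frac{\phi_s^2}{\phi_s+\lambda}\|\beta^0_S\|^2+(\phi_s+\lambda)\Big\|\gamma-\frac{\phi_s}{\phi_s+\lambda}\beta^0_S\Big\|^2.\tag{9}
$$
Theorem 2 therefore reduces to a one-dimensional formula:
$$
v^*\to\min_{0\le z\le1}V(z)\ \text{ in probability},\qquad V(z)=\varphi(z)-\frac{\varphi(z)^2}{\varphi(z)+\lambda}P(z).\tag{10}
$$

**Algorithm 2 (Restarted Look-Ahead Selection).**

1. Run $k$ steps of unpenalized forward stepwise regression, obtaining $\emptyset=S_0\subset S_1\subset\dots\subset S_k$. Break ties by the smallest index.
2. Run Algorithm 1 from each $S_t$, and output the best result.

With the convention $\inf\emptyset=\infty$, define
$$z_0=\sup\Big\{z\in[0,1]:\inf_{0\le z'<z}\big[\pi(z')-\alpha(1-P(z'))\big]>0\Big\}.$$
Before $z_0$, the next true feature is more correlated with the residual than the spurious features of Lemma 2.

**Theorem 4.** Under Assumptions 1 and 2, the objective value of Algorithm 2 is at most $\min_{z\le z_0}V(z)+o_P(1)$. In particular, the algorithm is asymptotically optimal for every $\lambda\ge0$ under the single-crossing condition
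$$\pi(z)\le\alpha(1-P(z))\quad\text{for almost every }z\in(z_0,1).\tag{11}$$

*Proof.* The empty start gives at most $V(0)+o_P(1)$. By continuity of $V$, it suffices to attain $V(z)$ for each fixed $z<z_0$. Choose $\epsilon\in(0,z_0-z)$ with $\pi\ge(1+2\epsilon)\alpha(1-P)$ on $[0,z+\epsilon]$.

Let $A=\operatorname{supp}\beta^0$. Let $r_t$ be the stepwise residual after $t$ steps, and let $\Pi_t$ be the projection onto the orthogonal complement of the selected columns. Adding $j$ lowers $\|r_t\|_n^2$ by the *gain* $\langle x_j,r_t\rangle_n^2/\|\Pi_tx_j\|_n^2$.

*Step 1: few null features ever have a large gain.* For $j\notin A$, run the stepwise procedure without column $j$. Its residuals $r_t'$ and projections $\Pi_t'$ are independent of $x_j$. Call $j$ *exceptional* if, for some $t<k$ with $c\le\|r_t'\|_n\le C$, its gain would be at least $(1+\epsilon)h\|r_t'\|_n^2$.

The residuals are nested projections of $y$. Hence, conditionally on them, $(\sqrt n\langle x_j,r'_t\rangle_n)_t$ has the law of a Brownian motion $W$ at the times $\|r_t'\|_n^2$. Also $\|\Pi_k'x_j\|_n^2\ge1-\epsilon/4$ outside an event of probability $e^{-\Omega(n)}$. So
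$$\mathbb P(j\text{ is exceptional})\le e^{-\Omega(n)}+\mathbb P\Big(\sup_{c^2\le u\le C^2}\frac{W(u)^2}{u}\ge(2+\epsilon)L\Big)=O\big(e^{-(1+\epsilon/4)L}\big).$$
For the last bound, cover $[c^2,C^2]$ by intervals with endpoint ratio $(1+\epsilon/2)/(1+\epsilon/4)$ and apply the reflection principle.

Thus whp the set $N$ of exceptional indices has size at most $\delta_nk$, for some deterministic $\delta_n\to0$. There are $e^{o(n)}$ sets of that size. By the singular value bound, the sample Gram matrix of $(y,X_{A\cup N})$ is therefore whp within $o(1)$ of its population value in operator norm.

*Step 2: the path stays in $A\cup N$.* Fix a small $\eta\in(0,\epsilon/2)$. Suppose that $t\le zk$ and $S_t\subseteq A\cup N$. By Step 1, the vector $(\langle x_j,r_t\rangle_n)_{j\in A\setminus S_t}$ is within Euclidean distance $o(1)$ of $(\beta_j^0)_{j\in A\setminus S_t}$.

At least $\eta k$ of the $t+\lceil\eta k\rceil$ largest coefficients are unselected. One of them thus has absolute correlation at least $\beta_{(t+\lceil\eta k\rceil)}-o(k^{-1/2})$. By monotonicity of $\pi$, the best gain is at least $(\pi(t/k+2\eta)-o(1))/k$, uniformly in $t$. Summing this bound over the earlier steps gives
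$$\|r_t\|_n^2\le1-P(t/k+2\eta)+P(2\eta)+o(1).$$
For small $\eta$, the best gain therefore exceeds $(1+\epsilon)h\|r_t\|_n^2$.

If the next index $j$ is outside $A$, then the runs with and without $j$ have agreed so far, and so $j\in N$. By induction, $S_t\subseteq A\cup N$ for all $t\le zk$.

*Step 3: conclusion.* Take $t=\lfloor zk\rfloor$. The Gram approximation gives $\|r_t\|_n^2=1-\|\beta^0_{S_t}\|^2+o(1)$. Computing as in (9), it also gives $\Phi(S_t)\le V(z)+P(2\eta)+o(1)$. Apply Theorem 1 and let $\eta\to0$.

Finally, $V$ is absolutely continuous, and almost everywhere
$$
V'=\frac{\varphi^2}{\varphi+\lambda}\Big[\alpha\Big(1-P+\frac{\lambda^2P}{(\varphi+\lambda)^2}\Big)-\pi\Big].\tag{12}
$$
Under (11), $V$ is nondecreasing on $[z_0,1]$, and optimality follows from (10). ∎

For $\lambda=0$, remark (ii) of Section 4.1 shows that forward stepwise regression alone has the guarantee of Theorem 4. This supports the empirical finding of [8].

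**Example 1.** Let $\beta^0$ have $k$ nonzero entries with $\|\beta^0\|^2\to H$, and put $\mathrm{SNR}=H/(1-H)$.

(i) For uniformly distributed coefficients, as in [18], $\pi(z)=3H(1-z)^2$. Then
$$\frac{\pi(z)}{1-P(z)}=\frac{3(1-z)^2}{\mathrm{SNR}^{-1}+(1-z)^3}.$$
This function is unimodal, equals $3H$ at $z=0$, and is strictly decreasing if $\mathrm{SNR}\le2$. So (11) holds whenever $\alpha<3H$, and for every $\alpha$ when $\mathrm{SNR}\le2$.

(ii) For equal magnitudes and $\lambda=0$, $V$ is log-concave, so $v^*\to\min\{e^{-\alpha},1-H\}$. Theorem 4 gives optimality unless $H\le\alpha<\log(1+\mathrm{SNR})$. This window corresponds to the conjectured hard phase of sparse recovery [7, 16].

### 4.3 A Constant Ridge Parameter Is Not Enough

At each step, the greedy algorithm of [18] adds the feature that minimizes the refitted objective $F$. Let $v^G$ be its final value.

**Proposition 1.** Suppose that $\lambda>0$, $\Sigma$ is the identity, and $y$ is independent of $X$. For every $\alpha$ there is $\epsilon>0$ such that whp $v^G\ge v^*+\epsilon$.

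*Proof.* Here $v^*\to\varphi:=\phi(\alpha)$. Put $\delta=1-\varphi$, $d=\lambda\delta/\varphi$ and $\Lambda=1+\lambda$. Suppose that the greedy set $S$ has value at most $\varphi+2\epsilon$. We derive a contradiction on an event that holds whp. Write $\approx$ for equality up to uniform errors that vanish as $n\to\infty$ and then $\epsilon\to0$.

*Step 1: the Gram matrix on $S$.* Let $q,q'$ be orthonormal vectors supported on a common set of size $k$. Let $\kappa=\kappa(Xq,y)$. Define $\kappa'$ in the same way for $Xq'$, projecting onto the plane spanned by $y$ and $Xq$ instead of onto a line.

By the proof of Lemma 3(i) and a union bound over supports and nets of pairs, whp $\kappa+\kappa'\le\alpha+\epsilon$ for all such pairs. The passage from nets to all pairs is valid because, by Lemma 1, the Gram matrix of $(y,Xq,Xq')$ is uniformly positive definite and Lipschitz in $(q,q')$.

Take $q$ to be the direction of the ridge fit on $S$. Identity (4), with $t=0$ and $m=1$, gives $v^G\ge\phi(\kappa-\ell)\|y\|_n^2$. This forces $\kappa\approx\alpha$, $\ell\approx0$, and $\kappa'\approx0$ for every $q'$. By (3), $w\approx1/(1+u)\approx\varphi$ and $a^2\approx\delta+d$. Hence, in norm,
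$$X_S^\top y/n\approx\sqrt{\delta+d}\;q,\qquad X_S^\top X_S/n\approx I_k+d\,qq^\top.$$

*Step 2: the greedy path.* Let $S_t\subseteq S$ be the set after $t$ steps, with value $f_t$ and residual $r_t$. Put $\omega=\|q_{S_t}\|^2$. By Step 1, $f_t\approx f(\omega)$ and $\|r_t\|_n^2\approx\rho(\omega)$, where
$$f(\omega)=1-\frac{(\delta+d)\omega}{\Lambda+d\omega},\qquad\rho(\omega)=f(\omega)-\frac{\lambda(\delta+d)\omega}{(\Lambda+d\omega)^2}.$$
Both functions are positive and strictly decreasing on $[0,1]$. So $\tilde\rho=\rho\circ f^{-1}$, extended by constants, is positive, continuous and nondecreasing, and $\|r_t\|_n^2\approx\tilde\rho(f_t)$.

Lemma 2 gives $f_t-f_{t+1}\ge(1-o(1))h\|r_t\|_n^2/\Lambda$. Up to a factor $\approx1$, it follows that $h\le\Lambda\int_{f_{t+1}}^{f_t}ds/\tilde\rho(s)$. Summing over $t$ shows that $\alpha$ is at most $\int_0^1\Lambda|f'|/\rho\,d\omega$, up to a vanishing error.

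On the other hand, direct expansion gives
$$\frac{\Lambda|f'(\omega)|}{\rho(\omega)}=d+\frac{\delta}{1-\delta\omega}-\frac{d^2\delta^2\,\omega(1-\omega)^2}{(1-\delta\omega)(\Lambda+d\omega)^2\rho(\omega)}.$$
By (1), the first two terms integrate to $d+\log(1/\varphi)=\alpha$. Since $d>0$, the subtracted term has a positive integral independent of $\epsilon$. This is a contradiction for small $\epsilon$. ∎

The proposition does not quantify the gap, which may be numerically small.

## 5 Prediction Error, False Alarms and Generalized Cross Validation

The slack terms in (8) determine the behavior of every near-optimal solution.

**Theorem 5.** Let $\hat\beta$ be asymptotically optimal. There are random $k$-sparse vectors $\hat\gamma$ with $\Psi(\hat\gamma)=\bar v+o_P(1)$ such that, with $\hat\phi=\phi_{\|\hat\gamma\|_0}$,
$$
\|y-X\hat\beta\|_n^2=\frac{(1+\lambda)\hat\phi^2}{\hat\phi+\lambda}R(\hat\gamma)+o_P(1),\qquad R(\hat\beta)=\Big(1+\frac{\hat\phi(1-\hat\phi)}{\hat\phi+\lambda}\Big)R(\hat\gamma)+o_P(1).
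$$

*Proof.* Round and decompose $\hat\beta$ as in the proof of Theorem 2, and put $\hat\phi=\phi(\bar t)$. Then (7) and (8) give, whp,
$$\Psi(\gamma)=\bar v+O(\epsilon),\qquad t_M=\bar t+O(\epsilon),\qquad\sum_mD_m=O(\epsilon).$$

By (7), all $t_m$ and $\kappa_m$ are bounded. So in each application of (4), the quantities $w$, $\phi$ and $|\phi'|$ lie between positive constants, while $a$, $u$ and $\mu$ are bounded. These constants do not depend on $\epsilon$ or $m$.

For active $m\ge2$, identity (3) gives $m\kappa_m=O(\ell)$, and also $(b^\circ)^2=O(u)=O(\ell)$. Hence (4) implies $b_m^2+m\kappa_m=O(D_m)$. It follows that
$$\sum_{m\ge2}b_m^2=O(\epsilon),\qquad\kappa_1=\bar t+O(\epsilon).$$
Telescoping $D_2+\dots+D_M$ now gives $\|r_2\|_n^2=R(\gamma)+O(\epsilon)$.

If level 1 is active, then $D_1=O(\epsilon)$ gives $b_1=b^\circ+O(\sqrt\epsilon)$ and $J((1+u)w)=O(\epsilon)$. By (3), both $w$ and $1/(1+u)$ equal $\hat\phi+O(\sqrt\epsilon)$. Therefore
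$$b_1^2=\frac{u\,\|r_2\|_n^2}{(1+u)^2(w+\lambda)}+O(\sqrt\epsilon)=\frac{\hat\phi(1-\hat\phi)}{\hat\phi+\lambda}R(\gamma)+O(\sqrt\epsilon).$$
If level 1 is inactive, then $b_1=0$ and $\hat\phi=1-O(\epsilon)$, so the last expression for $b_1^2$ remains valid.

In both cases $\|r_1\|_n^2+\lambda b_1^2=\hat\phi R(\gamma)+O(\epsilon)$. Substitute these estimates into (6), and let $\epsilon\to0$ sufficiently slowly with $n$. ∎

For example, take $\lambda=0$ and a fixed model with noise variance $\sigma^2=\inf R$. Best subset selection and forward stepwise regression then both have limiting training error $\sigma^2e^{-\alpha}$ and limiting prediction error $\sigma^2(2-e^{-\alpha})$.

**Corollary 1.** Under Assumptions 1 and 2, suppose that $V$ has a unique minimizer $z^*$. Then every asymptotically optimal $\hat\beta$ selects $(z^*+o_P(1))k$ features of $\operatorname{supp}\beta^0$. With $\varphi=\varphi(z^*)$ and $P=P(z^*)$,
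$$R(\hat\beta)\to\Big(1-P+\frac{\lambda^2P}{(\varphi+\lambda)^2}\Big)\Big(1+\frac{\varphi(1-\varphi)}{\varphi+\lambda}\Big)\quad\text{in probability}.$$

*Proof.* Here the choice $M=1$ and $T=\operatorname{supp}\beta\cap\operatorname{supp}\beta^0$ satisfies all conclusions of Lemma 4. Use it in Theorem 5. By (9), the relation $\Psi(\hat\gamma)=\bar v+o_P(1)$ forces
$$|T|/k\to z^*,\qquad\|\beta_T^0\|^2\to P,\qquad\Big\|\hat\gamma-\frac{\varphi}{\varphi+\lambda}\beta^0_T\Big\|\to0.$$
Thus $R(\hat\gamma)$ converges to the first factor. ∎

A selection of $k$ features therefore has limiting false alarm rate $1-z^*$.

Theorem 5 also bears on tuning. The classical generalized cross validation score divides the training error by $(1-\mathrm{df}/n)^2$, where $\mathrm{df}\le k=o(n)$ is the trace of the hat matrix. Its ratio to the prediction error is therefore
$$\frac{(1+\lambda)\hat\phi^2}{\lambda+2\hat\phi-\hat\phi^2}+o_P(1).$$
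This stays below one whenever a positive fraction of the features fits noise. A leverage-based variant of the score is used as a heuristic in [18].

## 6 Comparison with Reported Experiments

We ran no new simulations. The table evaluates $1-z^*$ from (12) for Example 1(i), with $\mathrm{SNR}=9$, $\lambda=0.08$, $k=30$ and $\alpha=kh$. Beside it are the greedy false alarm rates reported in Tables 2 and 3 of [18].

| $p$ | $n$ | $\alpha$ | $1-z^*$ | Reported |
|---|---|---|---|---|
| 1000 | 500 | 0.42 | 13% | 10.7% |
| 1000 | 1000 | 0.21 | 9% | 6.7% |
| 1000 | 5000 | 0.04 | 4% | 2.0% |
| 5000 | 500 | 0.61 | 16% | 20.7% |
| 5000 | 1000 | 0.31 | 11% | 12.7% |
| 5000 | 5000 | 0.06 | 5% | 3.3% |

The comparison is only indicative. Those experiments use a constant ridge parameter, correlated features and small $k$. For $k=10$ and $k=20$, the formula overestimates the reported rates.

## 7 Conclusion

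For well-conditioned Gaussian data with $n$ of order $k\log(p/k)$, sparse ridge regression is asymptotically equivalent to the deterministic problem (F0-D). A greedy method fits the noise optimally once its ridge parameter follows the schedule $\lambda/\phi_s$. This yields approximation ratios tending to one for all fixed models and, with restarts, for independent features whose weak signals satisfy (11).

We do not prove that an efficient algorithm reaches $v^*$ in every case, and Example 1(ii) suggests that none does. It remains open whether $\min_{z\le z_0}V(z)$ is the best value attainable in polynomial time under Assumption 2. Rates of convergence and non-Gaussian designs are also left open.
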